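# Noise Thresholds of Self-Preconditioned Pure-Pixel Search for a Fixed Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive projection algorithm (SPA) can be preconditioned with the inverse of the columns it has just extracted, and this can be repeated. Gillis and Ma (arXiv:1406.5286) analyzed this preconditioning under a noise bound that deteriorates with the conditioning of the endmembers, and found no asymptotic gain in repeating it. In this paper, we determine how much noise $T$ passes tolerate, for each fixed $T$, when nothing is assumed about the conditioning. For $r$ endmembers, one pass tolerates no noise at all, while two passes tolerate a relative noise level of $4^{-r}$, which is tight up to a polynomial factor. In general, the logarithm of the inverse threshold is $r^{1/a_T}$ up to polylogarithmic factors, where $a_T=2T/3$ if $3$ divides $T$, and $a_T=\frac23(T-2^{-\lfloor 2T/3\rfloor})$ otherwise. Hence every pass improves the exponent, but no fixed number of passes competes with preconditioning by semidefinite programming. The analysis rests on a bound for the small singular values of the extracted columns in terms of the pivots. The matching examples make each pass write, through its errors, the preconditioner that misleads the next one.

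## 1 Introduction

In blind hyperspectral unmixing, each pixel is a mixture of $r$ unknown spectra, the endmembers, with nonnegative weights, the abundances. When every endmember appears alone in some pixel, the task is to locate these pure pixels. This is near-separable nonnegative matrix factorization (NMF). We use the model of the robustness theorems of [GM], in which the dimension has already been reduced to $r$.

**Assumption 1.** The data matrix is $\tilde X=WH+N\in\mathbb R^{r\times n}$, where $W\in\mathbb R^{r\times r}$ is invertible, $H=[I_r,H']\Pi\ge0$ has column sums at most one, and $\Pi$ is a permutation.

We write $\epsilon=\max_j\|N(:,j)\|$ and call $\delta=\epsilon/\sigma_{\min}(W)$ the *relative noise level*. Unmarked norms are Euclidean or spectral, and $\kappa$ is the condition number.

### 1.1 Successive Projection Algorithm

SPA [A+] selects a column of largest norm, projects all columns onto its orthogonal complement, and repeats until $r$ columns have been selected. It makes the same choices as QR with column pivoting [BG]. Gillis and Vavasis [GV14] proved that it recovers $W$ up to error $O(\epsilon\kappa^2(W))$ provided that $\delta\le O(r^{-1/2}\kappa^{-2}(W))$.

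### 1.2 Preconditioning

Running SPA on $Q\tilde X$, for a suitable matrix $Q$, can remove this dependence on $\kappa(W)$. When $Q$ comes from the minimum volume ellipsoid containing the data, which is computed by a semidefinite program (SDP), the error is $O(\epsilon\kappa(W))$ for $\delta\le O(r^{-3/2})$ [GV15]. Mizutani [M] and Mizutani and Tanaka [MT] treat dimensions larger than $r$. Gillis and Ma [GM] analyzed a much cheaper choice, the inverse of the columns extracted by SPA itself. Repeating it gives the following algorithm.

> **Algorithm $\mathrm{SPA}^T$.**
> 1. Let $\mathcal K_1=\mathrm{SPA}(\tilde X)$.
> 2. For $t=2,\dots,T$, let $\mathcal K_t=\mathrm{SPA}\big(\tilde X(:,\mathcal K_{t-1})^{-1}\tilde X\big)$.
> 3. Return $\mathcal K_T$.

Each *pass* costs $O(nr^2)$ operations. By [GM, Sec. 4.1], $\mathrm{SPA}^2$ has error $O(\epsilon\kappa(W))$ under the same noise condition as SPA. The same section remarks that further passes lead to the same asymptotic bound. Barbarino and Gillis [BaG] showed that the error bound of $\mathrm{SPA}^2$ is tight; the noise condition they report for it is still that of SPA.

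### 1.3 Motivation and Contribution of the Paper

These analyses assume that the first pass is already nearly correct, and so they say nothing once $W$ is ill-conditioned enough. We ask what each pass achieves when the first one may be wrong.

**Definition 1.** An index set $\mathcal K$ *identifies* the endmembers if for every $i$ there is $j\in\mathcal K$ with $H(i,j)>1/2$. The *threshold* $\delta_T(r)$ is the supremum of the levels up to which $\mathcal K_T$ identifies the endmembers, for all $W$, $H$, $N$ and $n$, and however ties are broken.

The two-by-three example of [GM, Sec. 5.1] shows that $\delta_1(2)=0$. At the other extreme, SDP-preconditioned SPA selects the same indices on $\tilde X$ and on $W^{-1}\tilde X$, so its threshold is $\Omega(r^{-3/2})$ by [GV15]. Our first result concerns the algorithm of Gillis and Ma.

**Theorem 1.** For $r\ge7$,
$$\frac{4^{-r}}{65\,r^{3/2}}\le\delta_2(r)\le870\cdot4^{-r}.$$

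For more passes, let $a_1=0$, $a_2=1$, $a_3=2$, and
$$a_{t+2}=\max\Big\{1+\frac{a_t+a_{t+1}}2,\ 2+a_{t-1}\Big\}\qquad(t\ge2).\tag{1}$$
The differences $2t/3-a_t$ start with $\frac23,\frac13,0$, and (1) turns each triple $(x,\frac x2,0)$ into $(\frac x4,\frac x8,0)$. This gives the formula in the abstract. It also shows that $a_t$ increases and that $1\le a_{t+2}-a_t\le2$.

**Theorem 2.** For every $T\ge2$ there is a constant $C$ such that, for all large $r$,
$$\frac{r^{1/a_T}}{(\log r)^C}\le\log\frac1{\delta_T(r)}\le r^{1/a_T}(\log r)^C.$$

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $1/a_T$ | 1 | 1/2 | 2/5 | 4/13 | 1/4 | 8/37 | 16/85 | 1/6 |

To our knowledge, neither a guarantee free of $\kappa(W)$ nor an upper bound on these thresholds has appeared for any fixed $T\ge2$. The paper has three parts.

1. In Section 2, we show that wrong selections require very large pivots, and prove Theorem 1.
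2. In Section 3, we bound the large pivots of a pass in terms of the pivots of the previous one. This leads to (1) and to the robustness half of Theorem 2.
3. In Section 4, we construct matching examples for every $T$.

Several tools are classical. The $2^r$ bound for pivoted QR and Kahan's example for it [K] are discussed in [GE]. Volume bounds for greedy selection appear in [CM], and products of pivots are compared with widths or singular values in [DPW, G]. Representing a computation by a sparse triangular matrix is a standard device in algebraic complexity; see, e.g., [V].

## 2 Analysis of Two Passes

Assume that $\delta\le1/(4r)$. Let $\tilde W=W+N_0$ consist of the $r$ noisy pure pixels, so that $\sigma_{\min}(\tilde W)\ge\sigma_{\min}(W)/2$. The columns of $Y=\tilde W^{-1}\tilde X$, which we also call pixels, have the form
$$y=h+z,\qquad h\ge0,\quad\|h\|_1\le1,\quad\|z\|\le4\delta,$$
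where $h$ is the corresponding column of $H$. They include the unit vectors $e_1,\dots,e_r$, and they have norm at most $1+1/r$.

Let $B_t=Y(:,\mathcal K_t)$. Each pass applies SPA to $QY$, with $Q=\tilde W$ for $t=1$ and $Q=B_{t-1}^{-1}$ afterwards.

### 2.1 Pivots and Wrong Selections

Consider one pass, and let $B=[b_1,\dots,b_r]$ list the selected pixels in order. Write
$$QB=O\operatorname{diag}(\rho_1,\dots,\rho_r)\,U,$$
where $O$ is orthogonal, $U$ is unit upper triangular, and the *pivots* $\rho_k$ are positive. Let $g_k=Q^TO(:,k)/\rho_k$ and $G=[g_1,\dots,g_r]$, so that $G^TB=U$. The residual norm of a vector $x$ at step $k$ is
$$\operatorname{res}_k(x)=\Big(\sum_{l\ge k}\rho_l^2\,(g_l^Tx)^2\Big)^{1/2}.$$
The selection rule says that $\operatorname{res}_k(y)\le\rho_k$ for every pixel $y$. In particular, the pivots do not increase, $|g_k^Ty|\le1$, and all entries of $G$ and $U$ lie in $[-1,1]$.

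For a matrix $A$, put $\nu_p(A)=\sum_{i\le p}\log\sigma_i(A)$. This is the logarithm of the norm of the $p$th exterior power of $A$, so $\nu_p(AA')\le\nu_p(A)+\nu_p(A')$.

**Lemma 1.** In every pass:

(i) $\operatorname{res}_k(x)\le\sqrt r\rho_k\|x\|$ for all $x$, and $\sigma_k(Q)\le\sqrt r\rho_k$.

(ii) $\sum_{k\le p}\log\rho_k\le\nu_p(Q)+1$.

(iii) $|\det B|\ge r^{-r/2}$, and $\|B^{-1}y\|\le2^r$ for every pixel $y$.

In every pass after the first, $r^{-1/2}\le\rho_k\le2^r$.

*Proof.* (i) Since the $e_i$ are pixels, $\operatorname{res}_k(x)\le\rho_k\|x\|_1$. Moreover, $\operatorname{res}_k(x)=\|Q'x\|$ for a matrix $Q'$ with $\operatorname{rank}(Q-Q')=k-1$.

(ii) The product $\rho_1\cdots\rho_p$ is the volume spanned by $Qb_1,\dots,Qb_p$, which is at most $e^{\nu_p(Q)}(1+1/r)^p$.

(iii) Apply Hadamard's inequality to $G$, and back substitution to $B^{-1}y=U^{-1}G^Ty$.

After the first pass, (iii) gives $\rho_1\le2^r$. Also, $QY$ contains the identity matrix, so $\rho_r\ge\max_i|O(i,r)|\ge r^{-1/2}$. ∎

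**Lemma 2.** Consider a pass $t\ge2$ in which exactly $q$ pivots exceed $K\ge1$, and suppose that $\eta=32r^{3/2}K^2\delta<1$. Then at least $r-2q$ selected pixels have abundance at least $1-\eta$ of pairwise distinct endmembers.

*Proof.* Let $\theta=1/(8rK^2)$. For $k>q$, let $C_k=\{i:g_k(i)\ge1-\theta\}$. Write $b_k=h+z$, and let $h(C_k)$ be the total abundance on $C_k$. Then
$$1=g_k^Tb_k\le1-\theta\,(1-h(C_k))+4\delta\sqrt r,$$
so $h(C_k)\ge1-\eta$. In particular, $C_k$ is not empty.

For $i\in C_k$,
$$\sum_{l>k}\rho_l^2g_l(i)^2\le\rho_k^2\big(1-(1-\theta)^2\big)\le\frac1{4r}.$$
Since $\rho_l^2\ge1/r$, this gives $|g_l(i)|\le1/2$, hence $i\notin C_l$, for all $l>k$. The $C_k$ are therefore $r-q$ disjoint nonempty subsets of $\{1,\dots,r\}$. At most $q$ of them have more than one element. ∎

### 2.2 Proof of Theorem 1

For the lower bound, apply Lemma 2 to the second pass with $K=2^r$. Then $q=0$ and $\eta\le32/65$.

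For the upper bound, let $s=r-3$, $c=1-1/r$ and $\alpha=(1+c)^{-s}$. Set $\epsilon=5\alpha^2$, so that $\epsilon\le320e\cdot4^{-r}\le870\cdot4^{-r}<1/r$.

Denote the unit abundance vectors by $e_1,e_2,e_3,u_1,\dots,u_s$, and the unit vectors of the data space by $f_1,\dots,f_r$. With $w=(1,-c,\dots,-c)\in\mathbb R^{s+1}$, define $F$ by
$$Fe_1=(1,-1,-w),\quad Fe_2=(-1,1,-w),\quad Fe_3=(1,1,w),\quad Fu_l=f_3-c\sum_{i<l}f_{3+i}+f_{3+l}.$$
Besides the noiseless pure pixels, take four pixels with abundances
$$h_1=\frac{e_1+e_3}2,\quad h_2=\frac{e_2+e_3}2,\quad h_3=\alpha e_3+\sum_{l=1}^s\frac{c\,u_l}{(1+c)^l},\quad h_4=\frac{e_1+e_2}2,$$
and with noise $\epsilon f_1,\epsilon f_2,\epsilon f_3,\epsilon f_r$, respectively. We have
$$Fh_1=f_1,\quad Fh_2=f_2,\quad Fh_3=\alpha f_1+\alpha f_2+f_3,\quad F(u_s+h_4)=(1+c)f_r.$$
In particular, $F[h_1,h_2,h_3,u_1,\dots,u_s]$ is unit upper triangular.

Let $W=\operatorname{diag}(\rho)F$, where $\rho_r=1$ and $\rho_k=\xi\rho_{k+1}^2$, and let $\xi\to\infty$. Then $W^{-1}\to F^{-1}f_rf_r^T$, so $\sigma_{\min}(W)\to(1+c)/\sqrt{3/2}>1$.

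*First pass.* For large $\xi$, the pass selects the mixed pixels $1,2,3$ and then $u_1,\dots,u_s$. Indeed, by triangularity, step $k$ compares the coordinates $k,\dots,r$. For $k\le3$, the $k$th mixed pixel has $k$th coordinate $\rho_k+\epsilon$, whereas every other pixel has squared residual at most $\rho_k^2+O(\rho_k/\xi)$. For $k=3+l$, the pixel $u_l$ has $k$th coordinate $\rho_k$, whereas that of every other pixel is at most $(c+\epsilon)\rho_k$ in absolute value.

*Second pass.* Multiply the data by $W^{-1}$. The preconditioner tends to the inverse of $[h_1,h_2,h_3,u_1,\dots,u_s]$, and the fourth mixed pixel is $(1+\epsilon')h_4+\epsilon'u_s$ with $\epsilon'=\epsilon/(1+c)$. In the limit, $e_3$ is mapped to
$$d=\alpha^{-1}\Big(f_3-\sum_lc(1+c)^{-l}f_{3+l}\Big),$$
while $e_1$ and $e_2$ are mapped to $2f_1-d$ and $2f_2-d$. Their squared norms are at most $\|d\|^2+4$.

The fourth mixed pixel is mapped to $(1+\epsilon')(f_1+f_2-d)+\epsilon'f_r$. Since $d(r)<0$, its squared norm is at least
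$$\|d\|^2+2\epsilon'\alpha^{-2}\ge\|d\|^2+5.$$
It is therefore selected first. It has no abundance above $1/2$, and the other $r-1$ selections cannot identify $r$ endmembers. ∎

## 3 Robustness of a Fixed Number of Passes

By Lemma 2, the errors of a pass are controlled by its large pivots. These come from small singular values of the columns extracted in the previous pass. The steps of the proof are to bound those singular values (Lemma 3), to derive a recursion (Lemma 4), and to solve it (Theorem 3).

### 3.1 Bounding the Small Singular Values

**Lemma 3.** Consider a pass $t\ge2$, and let $E=\sum_k|\log\rho_k|$. There is an absolute constant $C_0$ such that
$$\nu_p(B^{-1})\le C_0\log^2r\,\big(p+\sqrt{pE}\big)\qquad(1\le p\le r).$$

*Proof.* Fix $j$ and put $\tau_k=\operatorname{res}_k(b_j)^2\le\rho_k^2$. For $k<j$,
$$U(k,j)^2=\frac{\tau_k-\tau_{k+1}}{\rho_k^2}\le\frac{\tau_k-\tau_{k+1}}{\tau_k}\le\log\frac{\tau_k}{\tau_{k+1}}.$$
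Since $\tau_j=\rho_j^2$, summing gives
$$\sum_{k=a}^{j-1}U(k,j)^2\le2\log(\rho_a/\rho_j)\qquad(a\le j).\tag{2}$$

We now split the indices into classes. One class consists of those with $|\log\rho_k|\le1/r$. The others are determined by the sign of $\log\rho_k$ and by the interval $(2^i/r,2^{i+1}/r]$ containing $|\log\rho_k|$. By Lemma 1 there are $O(\log r)$ classes, each an interval of indices.

If a class has $N$ indices, over which $\log\rho_k$ varies by $\Delta$, then $N\Delta\le E+2$. Let $u=\lceil\sqrt{(E+2)/p}\,\rceil$. Cut the class into at most $2u$ intervals $J$, each with $|J|-1\le N/u$ and with variation at most $\Delta/u$. By (2),
$$\|U(J,J)\|_F^2\le|J|+2p.$$
Altogether there are $O\big((1+\sqrt{E/p})\log r\big)$ intervals.

The matrix $A_J=\operatorname{diag}(I,U(J,J),I)$ has determinant one, so its singular values satisfy
$$\sum_i(\sigma_i^2-1-2\log\sigma_i)=\|A_J\|_F^2-r\le2p.$$
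Every term is nonnegative. Keeping those of the $p$ smallest singular values gives $\nu_p(A_J^{-1})\le3p/2$.

Let $U_J$ be the identity matrix with the columns indexed by $J$ replaced by those of $U$. Then $U$ is the product of the $U_J$, with the last interval on the left. Also $U_J=A_JZ_J$, where $Z_J$ is the identity plus the block of $U$ above $U(J,J)$. The inverse of $Z_J$ is obtained by negating that block, so $\|Z_J^{-1}\|\le r$. Finally, $B^{-1}=U^{-1}G^T$ and $\|G\|\le r$. Subadditivity of $\nu_p$ gives the result. ∎

### 3.2 Robustness Analysis

Let $r$ be large, let $L\ge\log^3r$, and assume that $\delta\le e^{-3L}$. For $t\ge2$, let $q_t$ be the number of pivots of pass $t$ that exceed $e^L$, and let $E_t$ be the quantity $E$ of Lemma 3 for that pass. Define
$$M_1=r,\qquad M_t=\min(r,2q_t)\quad(t\ge2),\qquad D_t=\sum_k\log_+\sigma_k(B_t^{-1}),$$
where $\log_+x=\max(0,\log x)$.

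By Lemma 2, at least $r-M_t$ columns of $B_t$ lie within $r^{-2}$ of distinct unit vectors. Hence
$$\sigma_1(B_t)\le2\sqrt r,\qquad \sigma_k(B_t)\le e^{1/r}\ \text{ and }\ \sigma_k(B_t^{-1})\le e^{1/r}\quad(k>M_t).\tag{3}$$
In this subsection, $\lesssim$ hides a power of $\log r$ that depends only on $T$.

**Lemma 4.** We have $D_1\lesssim r$ and $q_2\lesssim r/L$. For $t\ge2$,
$$E_t\lesssim D_{t-1}+M_{t-1}+M_t+1,\qquad q_{t+1}\lesssim E_t/L^2,$$
$$D_t\lesssim\min\big\{M_{t-1},\sqrt{M_tE_t}\big\}+M_t+1.$$

*Proof.* By (3),
$$D_t=-\log|\det B_t|+\sum_k\log_+\sigma_k(B_t)\le-\log|\det B_t|+M_t\log(2\sqrt r)+1.\tag{4}$$
Lemma 1(iii) now gives $D_1\lesssim r$, and Lemma 1(ii) gives $q_2L\le D_1+1$.

Consider step $k$ of a pass $t\ge2$. Put $M=M_{t-1}+M_t$ and $j=r-k+1$. Since $QB_{t-1}=I$, the squared residuals of the columns of $B_{t-1}$ sum to $j$.

At least $k-1-M$ of these columns lie within $2r^{-2}$ of a pixel already selected. By Lemma 1(i), each of those has residual at most $\rho_k/\sqrt r$. The others have residual at most $\rho_k$. Thus $j\le(j+M+1)\rho_k^2$, and
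$$\sum_k\log_+(1/\rho_k)\le\sum_{j=1}^r\frac{M+1}{2j}\lesssim M+1.\tag{5}$$
Lemma 1(ii) gives $\sum_k\log_+\rho_k\le D_{t-1}+1$, which proves the bound on $E_t$.

Next, $-\log|\det B_t|=\sum_k\log(\sigma_k(Q)/\rho_k)$. The first $M_{t-1}$ terms are at most $\frac12\log r$ by Lemma 1(i). The others are at most $1/r+\log_+(1/\rho_k)$ by (3). With (4) and (5), this gives $D_t\lesssim M+1$.

By (3) again, $D_t\le1+\max_{0\le p\le M_t}\nu_p(B_t^{-1})$. Lemma 3 then gives the other bound on $D_t$.

Finally, if $q=q_{t+1}\ge1$, then Lemmas 1(ii) and 3 yield
$$qL\le1+C_0\log^2r\,\big(q+\sqrt{qE_t}\big).$$
As $L\ge\log^3r$, we obtain $qL\lesssim\sqrt{qE_t}$. ∎

**Theorem 3.** For every $T\ge2$ there is a constant $C$ with the following property. Let $r$ be large, $L=r^{1/a_T}(\log r)^C$ and $\delta\le e^{-3L}$. Then every endmember has abundance at least $1-e^{5L/2}\delta$ in some pixel of $\mathcal K_T$. Moreover, $\mathcal K_{T+1}$ recovers the columns of $W$ up to error $O(\epsilon\kappa(W))$.

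*Proof.* Put $\Lambda=r^{1/a_T}$, so that $r\Lambda^{-a_t}\ge1$ for $t\le T$. We claim that, for $1\le t\le T-1$,
$$D_t\lesssim r\Lambda^{2-a_{t+2}},\qquad q_{t+1}\lesssim r\Lambda^{-a_{t+1}}\,\frac\Lambda L.\tag{6}$$
For $t=1$, this is the first part of Lemma 4.

Let $t\ge2$, and assume (6) for all smaller indices. Then $M_{t-1}\lesssim r\Lambda^{-a_{t-1}}$ and $M_t\lesssim r\Lambda^{-a_t}$. Since $a_{t+1}\le a_{t-1}+2$, Lemma 4 gives $E_t\lesssim r\Lambda^{2-a_{t+1}}$, and hence the bound on $q_{t+1}$. It also gives
$$D_t\lesssim r\min\big\{\Lambda^{-a_{t-1}},\ \Lambda^{1-(a_t+a_{t+1})/2}\big\}=r\Lambda^{2-a_{t+2}},$$
where the equality is (1). This proves (6).

In particular, $q_T\lesssim(\log r)^{-C}$. The hidden power of $\log r$ does not depend on $C$, so $q_T=0$ for $C$ large enough. Lemma 2 gives the abundance bound.

The columns of $B_T$ are now within $r^{-2}$ of those of a permutation matrix. Thus $Q=\tilde X(:,\mathcal K_T)^{-1}$ satisfies $\kappa(QW)=O(1)$. By [GM, Cor. 1], if $\delta\le O(r^{-1/2}\kappa^{-3}(QW))$, then SPA applied to $Q\tilde X$ has error $O(\epsilon\kappa(W)\kappa^3(QW))$. This proves the last statement. ∎

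Theorem 3 implies the upper bound on $\log(1/\delta_T(r))$ in Theorem 2.

## 4 Tightness of the Robustness Analysis

Fix $T\ge2$ and let $L$ be large. We call a quantity *polynomial* if it is at most $L^C$, and we write $1/\mathrm{poly}$ for the inverse of such a quantity. All constants depend only on $T$. In this section, $\lesssim$ hides a power of $\log L$.

**Theorem 4.** There is an instance of Assumption 1 with $r\lesssim L^{a_T}$, $n\le2r$ and $\delta\le e^{-L}$ in which some endmember has abundance at most $1/10$ in every pixel of $\mathcal K_T$. This holds however ties are broken.

We describe each pixel $\tilde x$ by the vector $W^{-1}\tilde x$. The pure pixels will be exactly the unit vectors. Every other pixel will be $(1+\pi)h$, where $h$ is a probability vector and $\pi$ is tiny.

The construction runs backwards in time. Section 4.1 builds a pass whose errors induce a prescribed norm on a set of endmembers. Section 4.2 shows that the norm needed to drive that pass can itself be prescribed. The norms we can prescribe are the following.

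**Definition 2.** A *specification* $(S,R,\omega)$ consists of:

- an ordered set $S$ of endmembers, of polynomial size;
- a matrix $R=I+A\in\mathbb R^{S\times S}$, where $A\ge0$ is strictly upper triangular with at most two nonzero entries in each row and column, and $I+A+A^2+\cdots$ has polynomial entries;
- weights $\omega_j\ge20\|Re_j\|_1$, $j\in S$, with $\log\omega_j=O(L)$.

Its *norm* is $x\mapsto\|\operatorname{diag}(\omega)R^{-1}x\|$ on $\mathbb R^S$.

Both $\|R\|$ and $\|R^{-1}\|$ are polynomial, and $\|R^{-1}\|\ge1$.

### 4.1 A Pass with Prescribed Errors

Take a specification, a number $\ell\in[1,L]$, and a number $Z\ge e^L$ with $\log Z=O(L)$.

Let $v_j=Re_j$, and let $\chi_j$ be the indicator vector of its support. Each support has at most three elements and meets at most six others. We can therefore give each $j\in S$ a color $i(j)\in\{1,\dots,7\}$ so that supports of the same color are disjoint. Set
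$$\rho_{j,0}=Z^{3^{i(j)}},\qquad\pi_j=\frac{Z^{-1/2}}{\rho_{j,0}},\qquad\Gamma_j=\log(8\omega_j\|R^{-1}\|),\qquad c_j=\frac1{10}\min\Big(1,\frac\ell{\Gamma_j}\Big).$$
Let $s_j$ be the least integer with $\alpha_j:=(1+c_j)^{1-s_j}\le e^{-\Gamma_j}$. Since $\Gamma_j\ge5$,
$$3\le s_j\le2\Gamma_j/c_j=20\max(\Gamma_j,\Gamma_j^2/\ell).\tag{7}$$

**The pixels.** For each $j$, add a *chain* of new endmembers $u_{j,1},\dots,u_{j,s_j}$. Let $V$ be the union of $S$ and the chains. Define
$$p_j=\sum_{l<s_j}\frac{c_j\,u_{j,l}}{(1+c_j)^l}+\alpha_ju_{j,s_j},\qquad b_j=\gamma_j(p_j+\tau_jv_j),\qquad\gamma_j=\frac{1+\pi_j}{1+\tau_j\|v_j\|_1}.$$
Here $p_j$ is a probability vector, and $\tau_j\in[1/(2\omega_j),2/\omega_j]$ is chosen so that
$$\gamma_j^{-2}+\|p_j\|^2=\tau_j^2\omega_j^2.\tag{8}$$
Such a value exists by continuity. Indeed, $\tau_j\|v_j\|_1\le1/10$ on this interval, so the left side stays in $(1/4,4)$.

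Thus $b_j=(1+\pi_j)h_j$, where $h_j$ is a probability vector with entries at most $1/10$ and with mass at least $9/10$ on its chain. We also have
$$\frac1{18\|R^{-1}\|}\le\frac{\alpha_j}{\tau_j}\le\frac1{4\|R^{-1}\|}.\tag{9}$$

Suppose that a pass selects all the $b_j$ and all pure pixels outside $S$, and let $B$ be the matrix of these pixels. Substituting $v_j=(b_j/\gamma_j-p_j)/\tau_j$ into $x=\sum_j(R^{-1}x)_jv_j$ and using (8), we get
$$\|B^{-1}x\|=\|\operatorname{diag}(\omega)R^{-1}x\|\qquad(x\in\mathbb R^S).\tag{10}$$
So the next pass sees the specified norm on $\mathbb R^S$.

**The norm that causes these selections.** For $x\in\mathbb R^V$, let $x^S$ be its part on $S$ and $x^j$ its part on chain $j$. Define a square matrix $F$, with rows indexed by the pairs $(j,l)$, $0\le l\le s_j$, by
$$\begin{aligned}
(Fx)_{j,0}&=\mathbf 1^Tx^j+\chi_j^Tx^S-\sum_{k\ne j}\tau_k(\chi_j^Tv_k)\,\mathbf 1^Tx^k,\\
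(Fx)_{j,l}&=x^j_l-c_j\sum_{i>l}x_i^j\qquad(1\le l<s_j),\\
(Fx)_{j,s_j}&=x^j_{s_j}-(\alpha_j/\tau_j)(R^{-1}x^S)_j.
\end{aligned}$$
On each chain, this is Kahan's matrix without its row scaling. Writing $f_{j,l}$ for the unit vectors of the image space, direct substitution gives
$$Fb_j=(1+\pi_j)f_{j,0},\qquad Fu_{j,l}=f_{j,l}-c_j\sum_{1\le i<l}f_{j,i}+f_{j,0}-\tau_j\sum_{k\ne j}(\chi_k^Tv_j)f_{k,0}.\tag{11}$$

Let $\Sigma$ be the diagonal matrix whose entries are the weights $\rho_{j,0}$ and
$$\rho_{j,l}=(1-2c_j^2)^{-(s_j-l)/2}\qquad(1\le l\le s_j).$$
By (7), $1\le\rho_{j,l}\le e^\ell$ for $l\ge1$. The norm we want is $x\mapsto\|\Sigma Fx\|$.

**Lemma 5.** The matrix $F$ is invertible, and $\|F\|$ and $\|F^{-1}\|$ are polynomial.

The proof is given in Appendix A.

A set of selected pixels is a *state* if it consists either of some of the $b_j$, or of all the $b_j$ together with an initial segment of each chain. By (11), $F$ maps the span of a state onto a coordinate subspace. For $z$ in the image space, let $\iota(z)$ be the norm of $\Sigma z$ after those coordinates are deleted. Call a pixel *admissible* if selecting it gives a larger state. Put $c=\min_jc_j\ge1/\mathrm{poly}$.

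**Lemma 6.** In every state with fewer than $|V|$ pixels, there is an admissible pixel $b$ such that $\iota(Fb)\ge1$ and $\iota(Fb)^2\ge\iota(z)^2+c^2$ for each of the following:

(a) $z=Fe_i$, where $i\in V$ and $e_i$ is not admissible;

(b) $z=Fy$, where $y\in\mathbb R^S_+$, $\|y\|_1\le1.1$ and $\|y\|_\infty\le0.11$;

(c) any $z$ with $\|z\|\le1/2$.

*Proof.* Let $\rho\ge1$ be the largest weight of a coordinate that has not been deleted.

Suppose first that some $b_j$ is unselected, and take one with the highest color $i$. Then $\rho=Z^{3^i}$ and
$$\iota(Fb_j)^2\ge\rho^2+2Z^{-1/2}\rho\ge\rho^2+2Z^{1/2}\rho^{2/3}.$$
We check that, in each of the three cases, the coordinates $(k,0)$ of $z$ with color $i$ have norm at most one.

- An element of $S$ lies in at most one support of color $i$.
- An element of a chain of color $i$ has a single nonzero coordinate of this kind, equal to one.
- An element of a chain $k$ of another color contributes at most $\tau_k\|v_k\|_1\le1/10$.
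- In (b), these coordinates lie in $[0,0.33]$ and sum to at most $1.1$. Case (c) is immediate.

All other remaining weights are at most $\rho^{1/3}$. Hence $\iota(z)^2$ exceeds $\rho^2$ by at most a polynomial multiple of $\rho^{2/3}$. Since $Z\ge e^L$, the claim follows.

Suppose now that every $b_j$ is selected. The first unselected element $u_{j,l}$ of a chain is admissible and has $\iota(Fu_{j,l})=\rho_{j,l}$. The largest of these values is $\rho$. For $l'>l$, the identity $\rho_{j,i}^2-\rho_{j,i+1}^2=2c_j^2\rho_{j,i}^2$ gives
$$\iota(Fu_{j,l'})^2=c_j^2\sum_{i=l}^{l'-1}\rho_{j,i}^2+\rho_{j,l'}^2=\frac{\rho_{j,l}^2+\rho_{j,l'}^2}2\le(1-c^2)\rho^2.$$
For $y\in\mathbb R^S$ with $\|y\|\le1.1$, (9) gives $\iota(Fy)\le\rho/2$. This covers (b) and the remaining part of (a). In (c), $\iota(z)\le\rho/2$ as well. ∎

### 4.2 Encoding the Preconditioner

The matrix $F$ is dense and has entries of both signs, but its columns can be computed in few operations. We record that computation in auxiliary endmembers.

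**Lemma 7.** There are a set $S'\supset V$ with $|S'|=O(|V|)$, a matrix $R'$, and matrices $\Phi,\Psi$ of polynomial norm with the following properties. First, $\Phi e_i=Fe_i$ for $i\in V$, and $\|\Phi e_i\|\le1/2$ for $i\in S'\setminus V$. Second, for every polynomial $P\ge40$, there is a specification $(S',R',\omega')$ whose squared norm is
$$P^2\|\Sigma\Phi x\|^2+\|\Psi x\|^2.$$
Its weights are the numbers $P\rho_{j,l}/2$ together with other weights of polynomial size.

*Proof.* We compute the columns of $F$ from the vectors $f_{j,l}$ using $O(|V|)$ operations of the form $(w,w')\mapsto aw+a'w'$.

For the chains, we form the partial sums $\sum_{1\le i<l}f_{j,i}$ one after another. By (11), each $Fu_{j,l}$ is then a combination of at most nine available vectors.

For $k\in S$, the column $Fe_k$ is a sum of at most three vectors $f_{j,0}$, minus
$$d_k=\sum_j(\alpha_j/\tau_j)R^{-1}(j,k)f_{j,s_j}.$$
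Since $R^{-1}=I-R^{-1}A$, these vectors satisfy
$$d_k=(\alpha_k/\tau_k)f_{k,s_k}-\sum_iA(i,k)d_i,$$
where the sum has at most two terms.

Give each input the size $\mu=1$, and give $aw+a'w'$ the size $|a|\mu_w+|a'|\mu_{w'}$. All sizes are polynomial; for the $d_k$, this is the condition on $I+A+A^2+\cdots$. Divide every computed vector by twice its size. The inputs become $f_{j,l}/2$, every operation now has $|a|+|a'|=1$, and each column of $F$ is a polynomial multiple of a computed vector.

Create an auxiliary endmember $x$ for each input and each computed vector, and let $\phi_x$ be that vector. Attach to $x$ a path of further auxiliary endmembers, each carrying the negative of its predecessor's vector. Make the path twice as long as the number of times $\phi_x$ is used. Each use can then read its own member of the path, with either sign.

Finally, append the elements $i\in V$, with $\phi_i=Fe_i$. Order the resulting set $S'$ as in the computation, with the inputs first and $V$ last. Every element $x$ other than an input satisfies
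$$\phi_x=-\sum_yA'(y,x)\,\phi_y,$$
where $A'\ge0$ is strictly upper triangular, with at most two nonzero entries in each row and column.

The columns of $A'$ outside $V$ sum to at most one. Those in $V$ have polynomial sums, and the rows in $V$ vanish. Hence $I+A'+A'^2+\cdots$ has polynomial entries, and $\|\phi_x\|\le1/2$ outside $V$.

Let $R'=I+A'$, and let $\Phi$ have columns $\phi_x$. Then $\Phi R'=[\frac12I,\,0]$, so the rows of $R'^{-1}$ indexed by the inputs form $2\Phi$. Give the input $(j,l)$ the weight $P\rho_{j,l}/2$, and every other element $x$ the weight $20\|R'e_x\|_1$. Let $\Psi$ consist of the other rows of $\operatorname{diag}(\omega')R'^{-1}$; it does not depend on $P$. ∎

We now fix $P$. Consider a state and a vector $y\in\mathbb R^{S'}$ with $\|y\|\le2$. Let $\operatorname{res}(y)$ be the distance from $y$ to the span of the state, in the norm of Lemma 7. Then
$$P^2\iota(\Phi y)^2\le\operatorname{res}(y)^2\le P^2\iota(\Phi y)^2+P_1^2,\tag{12}$$
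where $P_1$ is polynomial and independent of $P$.

The left inequality follows by dropping $\Psi$. For the right one, take $w$ in the span of the state such that $Fw$ is the part of $\Phi y$ on the deleted coordinates. By Lemma 5, $\|w\|$ is polynomial, hence so is $\|\Psi(y-w)\|$. We choose $P=\max(40,2P_1/c)$.

### 4.3 Proof of Theorem 4

Set
$$\ell_0=L,\qquad\ell_t=L^{2+a_t-a_{t+2}}\ \ (t\ge1),\qquad Z_1=e^{4L},\qquad Z_t=Z_1^{3^7}\ \ (t\ge2).$$
By the properties of $a_t$, we have $1\le\ell_t\le L$, and $\ell_1=1$.

Start with the specification in which $S_T$ is a single endmember, $R=1$ and $\omega=20$. For $t=T,T-1,\dots,1$, apply Section 4.1 to the specification on $S_t$, with $\ell=\ell_{t-1}$ and $Z=Z_t$. This produces $V_t$, $F_t$, $\Sigma_t$ and the pixels $b_j$, which we call *generation $t$*. If $t\ge2$, apply Section 4.2 to obtain a specification on $S_{t-1}\supset V_t$. We obtain
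$$V_1\supset S_1\supset V_2\supset S_2\supset\dots\supset V_T\supset S_T.$$
The endmembers are the elements of $V_1$, and $W=\Sigma_1F_1$. The pixels are the unit vectors and all generations. Each mixed pixel has its own chain, so $n\le2r$.

**The noise.** By Lemma 5, $\sigma_{\min}(W)\ge1/\mathrm{poly}$ and $\|W\|\le Z_2\|F_1\|$. The noise on $b_j$ is $\pi_jWh_j$. In generation $1$, its norm is $\pi_j\rho_{j,0}=e^{-2L}$ by (11). In later generations, it is at most $Z_2^{-3}\|W\|$. Hence $\delta\le e^{-L}$.

**The rank.** Put $m_t=|S_t|$. Then $m_T=1$ and $m_{T-1}=O(1)$. For $t<T$, Lemma 7 shows that $m_{t+1}$ of the weights on $S_t$ have logarithm $O(L)$, and the others have logarithm at most $\ell_t+O(\log L)$. By (7),
$$|V_t|\lesssim m_t\ell_t+m_t\frac{\ell_t^2}{\ell_{t-1}}+m_{t+1}\frac{L^2}{\ell_{t-1}}.\tag{13}$$

We show by downward induction that $m_t\lesssim L^{a_T-a_t}$. For $2\le t<T$, we have $m_{t-1}=O(|V_t|)$. The three terms of (13) are $\lesssim L^{a_T-a_{t-1}}$ because, respectively,
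$$a_{t+2}\ge2+a_{t-1},\qquad2a_{t+2}\ge2+a_t+a_{t+1},\qquad L^2/\ell_{t-1}=L^{a_{t+1}-a_{t-1}}.$$
The two inequalities are the two branches of (1). Finally, (13) with $t=1$ gives $r\lesssim m_1+m_2L\lesssim L^{a_T}$.

**The selections.** We claim that pass $t$ selects exactly generation $t$ and the pure pixels outside $S_t$.

Pixels of later generations are supported on $S_t$ and satisfy Lemma 6(b). For $t=1$, the residual of a pixel $y$ is $\iota(F_1y)$. So Lemma 6 shows that every selection is admissible, which proves the claim.

Let $t\ge2$, and let $B$ be the matrix of pixels selected in pass $t-1$. Pass $t$ uses the norm $\|B^{-1}x\|$. By induction and (10), this is the norm of Lemma 7 on $\mathbb R^{S_{t-1}}$. The unit vectors outside $S_{t-1}$ are columns of $B$, so they have norm one.

*The first $|V_t|$ steps.* Suppose that the selections so far form a state with fewer than $|V_t|$ pixels. By Lemma 6 and (12), some admissible pixel has residual at least $P\ge40$. As $P^2c^2>P_1^2$, it beats every inadmissible pixel supported on $S_{t-1}$; the auxiliary endmembers are covered by case (c). It also beats the pure pixels outside $S_{t-1}$.

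A pixel of an earlier generation has at least $9/10$ of its abundance on its chain, which lies outside $S_{t-1}$. If $\rho\ge40$ is the current pivot, the residual of this pixel is at most $1.1(1+\rho/10)<\rho$.

Hence each of the first $|V_t|$ selections is admissible. Together they form generation $t$ and its chains, and they span $\mathbb R^{V_t}$.

*The remaining steps.* We show inductively that only pure pixels are selected, so that the span of the selections remains a coordinate subspace. Generations $t$ and later now have zero residual. Let $\rho>0$ be the largest residual of a pure pixel; it is polynomial by (12).

Consider a pixel $(1+\pi)h$ of an earlier generation. The first two elements $u,u'$ of its chain have abundance at least $1/\mathrm{poly}$. If one of them has been selected, then $\operatorname{res}(h)\le(1-1/\mathrm{poly})\rho$.

Otherwise, $u-u'$ has Euclidean distance $\sqrt2$ from the span of the selections, so $\operatorname{res}(u-u')\ge1/\|B\|\ge1/\mathrm{poly}$. The identity
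$$\operatorname{res}(h)^2=\sum_ih(i)\operatorname{res}(e_i)^2-\sum_{i<k}h(i)h(k)\operatorname{res}(e_i-e_k)^2$$
again gives $\operatorname{res}(h)\le(1-1/\mathrm{poly})\rho$.

Since $\pi\le e^{-L}$, this pixel is not selected. The remaining selections are therefore the pure pixels outside $V_t$, which proves the claim.

In pass $T$, the endmember in $S_T$ thus appears in only one selected pixel, where its abundance is at most $1/10$. ∎

To reach any larger rank, take the direct sum of $W$ with $\sigma_{\min}(W)I$ and add the corresponding pure pixels. The two blocks are orthogonal in every pass, so the selections in the first block do not change. Taking $L=r^{1/a_T}/(\log r)^C$ completes the proof of Theorem 2.

It is worth noting two features of these examples.

- Pre-whitening succeeds on them. Like the SDP-based preconditioning, it gives the same selections on $\tilde X$ and on $W^{-1}\tilde X$. By [GM, Sec. 3.3], it therefore identifies the endmembers when $\delta\le O(n^{-3/2}r^{-1/2})$, and here $n\le2r$.
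- The matrices $W$ are very ill-conditioned and have entries of both signs, as Assumption 1 allows. What fails is the identification of pure pixels. We do not claim that the Euclidean error exceeds $\epsilon\kappa(W)$.

## 5 Conclusion and Further Research

Preconditioning SPA with its own output removes the conditioning of $W$ from the admissible noise level already at the second pass, at the price of an exponential dependence on $r$. Every further pass weakens this dependence: the threshold is $\exp(-r^{1/a_T+o(1)})$, with $1/a_T\sim3/(2T)$. No fixed number of passes reaches an inverse polynomial threshold.

Further research includes the following:

- Determine the logarithmic factors in Theorem 2, and the dependence of the constants on $T$.
- Determine how the thresholds change when $W$ is nonnegative, or when $\kappa(W)$ is bounded by a given function of $r$.
- Analyze random noise. Our examples rely on carefully aligned errors, and they do not contradict the good empirical performance of two passes reported in [GM, BaG].

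## A Proof of Lemma 5

By (7), $|V|$ is polynomial. By (9), the entries of $F$ are at most one in absolute value. Hence $\|F\|$ is polynomial.

Let $\|Fx\|\le1$. Put $\theta_j=\mathbf 1^Tx^j$ and
$$w=x-\sum_j\theta_j(p_j+\tau_jv_j).$$
Then $\mathbf 1^Tw^j=0$, and (11) gives $(Fw)_{j,l}=(Fx)_{j,l}$ for $l\ge1$.

The tail sums $t_l=\sum_{i\ge l}w_i^j$ satisfy
$$t_1=0,\qquad t_{l+1}=\frac{t_l-(Fw)_{j,l}}{1+c_j}\quad(1\le l<s_j).$$
So $|t_l|\le l$, and $\|w^j\|$ is polynomial. Next,
$$(R^{-1}w^S)_j=(\tau_j/\alpha_j)\big(w^j_{s_j}-(Fw)_{j,s_j}\big),$$
so $\|w^S\|$ is polynomial by (9). Finally,
$$(Fx)_{j,0}=(Fw)_{j,0}+\theta_j(1+\tau_j\|v_j\|_1),$$
so $|\theta_j|$ is polynomial.

Thus $\|x\|$ is polynomial whenever $\|Fx\|\le1$. Since $F$ is square, it is invertible and $\|F^{-1}\|$ is polynomial. ∎
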